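# Separator-Guided Sparsification of $k$-FWL GNNs: Full Expressivity across Separators of Any Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network based on the $k$-FWL test evaluates $n^{k+1}$ interactions per layer. For $k=2$, Co-Sparsify confines the cubic work to biconnected components. Its successor DA-2-FWL confines it to triconnected components, but whether this retains the power of 2-FWL was left open. We show that it does not. We then give **Port-Sparsify**, a scheme that is lossless for every order $k\ge2$ and for separators of every fixed size $s$. It runs $k$-FWL on pieces of the graph, in which each ordered separator appears as an extra element called a *port*. The model is isomorphism invariant, and $L$ layers per piece distinguish all graphs that $L$ dense layers distinguish. Its cost is bounded by that of the best tree decomposition with separators of size at most $s$, up to a constant factor and an additive term that is at most quadratic. That decomposition need not be canonical or known. On families of 3-connected graphs where both earlier schemes keep all $n^3$ triples, $O(n^2)$ interactions suffice.

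## 1 Introduction

Graph neural networks (GNNs) that pass messages along edges are no stronger than the 1-WL test (Xu et al. 2019; Morris et al. 2019). Networks modelled on the $k$-dimensional folklore Weisfeiler–Leman test ($k$-FWL) go further by keeping a state for each $k$-tuple of nodes (Maron et al. 2019). On an $n$-node graph, the price is $n^{k+1}$ interactions per layer.

Chen et al. (2025) proposed to drop interactions that connectivity makes redundant. Their main theorem states that Co-Sparsify, which keeps 3-node interactions only inside biconnected components, is as expressive as 2-FWL. DA-2-FWL (Chen et al. 2026) also cuts along separators of two nodes. It is proved to match 2-FWL on graphs of treewidth at most two, and the general case is left open. Both schemes concern only $k=2$, and neither saves anything on a 3-connected graph. This raises the question: **can all small separators be exploited, at every order $k$, without giving up any distinction that the dense model makes?**

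There are two obstacles. First, **a node hidden behind a separator points to all nodes of that separator at once**. Dense 2-FWL can therefore compare two separators with each other, although this involves four or more of their nodes. States on pairs of separator nodes cannot do so. We restore this ability by adding an element, a *port*, for each ordering of a separator.

Second, larger separators can cross, and an arbitrary choice among them destroys isomorphism invariance. We show that one canonical construction competes with all choices simultaneously. For every tree decomposition with separators of size at most $s$, its cost per layer is
$$O\Big(\sum_R |R|^2+\sum_B\omega(B)^{k+1}\Big).$$
Here $R$ ranges over the triconnected parts of the graph and $B$ over the bags. The weight $\omega(B)\le n$ counts the nodes of $B$ and the distinct sets along which the rest of the graph attaches to $B$.

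Our contributions are as follows.

- We extend lossless sparsification from $k=2$ and cut nodes to **every $k$ and every fixed separator size**, with the cost above (Theorem 7).
- The guarantee holds **for each number of layers $L$**. In contrast, Co-Sparsify can need $\Omega(n)$ layers where the dense model needs $O(\log n)$ (Lemma 2).
- We answer the question left open for DA-2-FWL **in the negative**, with two graphs on 64 nodes (Lemma 1).

## 2 Preliminaries

**Notation.** Graphs are finite, simple and undirected. Node and edge features come from a countable set. For a node set $U$, we write $N(U)$ for its neighbours outside $U$, and $N[U]=U\cup N(U)$. Components are identified with their node sets, and $\{\!\{\cdot\}\!\}$ denotes a multiset. A construction is *canonical* if it commutes with isomorphisms of its input. It is *efficient* if it takes time $f\cdot n^{O(1)}$, where $f$ depends only on the stated parameters and the exponent is absolute.

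**Graph Connectivity.** A *tree decomposition* is a tree of node sets, called *bags*. Every node and edge lies in some bag, and the bags containing any given node form a subtree. The intersections of adjacent bags are the *adhesion sets*, and their largest size is the *adhesion*. The *torso* of a bag is the induced subgraph with each incident adhesion set made a clique. We root an unrooted decomposition at its centre. If the centre is an edge, we first subdivide it by a bag equal to its adhesion set.

A connected graph has a canonical decomposition of adhesion at most one into blocks and cut nodes. Each block with at least three nodes has a canonical decomposition of adhesion at most two, its SPQR tree, whose torsos are cycles, 3-connected graphs or single edges (Hopcroft and Tarjan 1973). The *triconnected parts* of a graph are the node sets of these cycles and 3-connected graphs, together with its bridges and isolated nodes.

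A *bundle* of a node set $B$ is the union of all components of $G-B$ that have one and the same neighbourhood. We put
$$\omega(B)=|B|+\text{the number of bundles of }B.$$

A set $Y$ is *$(q,r)$-solid* in $G$ if, for every set $Z$ of at most $r$ nodes, all but at most $q$ nodes of $Y$ lie in one component of $G-Z$. Sets of at most $q$ nodes count as solid. This is a convenient variant of unbreakability. It passes to subsets of $Y$ and to supergraphs of $G$.

We use three known results.

*Fact A* (Cygan et al. 2021, Theorem 1.2). Given $G$ and $r$, one can efficiently compute a tree decomposition of adhesion at most $r$ in which every bag $B$ is $(r,r)$-unbreakable. That is, if $V=V_1\cup V_2$, $|V_1\cap V_2|\le r$, and no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$, then $|B\cap V_1|\le r$ or $|B\cap V_2|\le r$. This decomposition need not be canonical.

*Fact B* (important separators; Marx 2006; Chen, Liu, and Lu 2009). Fix a node $v$ and a set $T\not\ni v$. Among the connected sets that contain $v$, avoid $T$ and have at most $r$ neighbours, at most $4^r$ are inclusion-maximal. They can be listed efficiently. (Their neighbourhoods are the important separators between $v$ and a new node joined to $T$.)

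*Fact C* (Grohe et al. 2018, Lemma 5 and Theorems 6 and 9, building on Lokshtanov et al. 2017). Let $H$ be connected and of treewidth at most $a$. Form $H^+$ by joining all pairs connected by more than $a$ internally disjoint paths.

1. $H^+$ has treewidth at most $a$. It has a canonical tree decomposition whose adhesion sets are cliques and whose bags induce graphs without clique separators.
2. Let $A$ be such a bag, and let $v$ have degree at most $a$ in $H^+[A]$; such a node exists. Then $H^+[A]$ has a tree decomposition of width $2^{O(a\log a)}$ that is canonical for the pair $(H^+[A],v)$.

All these objects can be computed efficiently.

**Expressive Power.** A model *distinguishes* two graphs if its outputs on them differ. It *detects* a substructure $Q$ if it distinguishes every graph containing $Q$ from every graph not containing $Q$. Following Chen et al. (2025), we study expressivity with injective encodings, updates and aggregations, shared by all inputs. We take $\mathrm{AGG}$ to be a sum of codes of its arguments. On a countable domain, rationally independent codes make this sum injective.

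**$k$-FWL GNNs.** A *structure* is a nonempty finite set with a label on every ordered pair. The label of $(u,u)$ is called the label of $u$. A graph is the structure labelled by its node and edge features, with $\bot$ on non-edges. The *atomic type* of a tuple records which entries are equal and the labels of all pairs of entries.

Let $k\ge2$. The initial state $h^{(0)}(\bar u)$ of a $k$-tuple is its atomic type, and
$$h^{(\ell+1)}(\bar u)=\Phi^{(\ell)}\Big(h^{(\ell)}(\bar u),\ \mathrm{AGG}\{\!\{\big(h^{(\ell)}(\bar u[t/1]),\dots,h^{(\ell)}(\bar u[t/k])\big)\mid t\}\!\}\Big).\tag{1}$$
Here $\bar u[t/i]$ replaces entry $i$ by $t$, and $t$ ranges over all elements. Each pair $(\bar u,t)$ is one *interaction*.

The readout $W_L$ aggregates $h^{(L)}$ over the last coordinate, then over the previous one, and so on. It determines the multiset of all tuple states, and hence every readout of that multiset. We call $W_L(G)$ the output of the *dense* model.

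**Problem Setup.** We want an isomorphism-invariant model whose output determines $W_L(G)$ and which evaluates few interactions. The choice of interactions may depend on the topology of $G$, but must work for all features.

## 3 Related Work

**Efficient higher-order GNNs.** Local variants of the WL hierarchy restrict updates to adjacent nodes (Morris, Rattan, and Mutzel 2020). The closest works to ours are Co-Sparsify and DA-2-FWL, which restrict them to blocks and triconnected parts. PlanE (Dimitrov et al. 2023) processes block and SPQR trees bottom-up and obtains complete invariants of planar graphs. We also evaluate bottom-up, but our pieces can be arbitrary graphs.

**The WL hierarchy and separators.** Kiefer, Ponomarenko, and Schweitzer (2017) and Kiefer and Neuen (2019) reduce identification by WL to determining orbits on coloured 3-connected components. We need a statement that also applies when WL does not identify the pieces. Ours is a composition argument in the tradition of Feferman and Vaught (1959), phrased with the bijective game of Hella (1996). Our counterexample adapts to subdivisions the observation that WL on line graphs sees 4-cliques, and so separates the rook's graph from the Shrikhande graph (Yang 2026).

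**Canonical decompositions.** Invariant decompositions into highly connected parts are studied by Grohe and Marx (2015), Carmesin et al. (2016), Lokshtanov et al. (2022) and Bourneuf et al. (2026). Lemma 3 is an auxiliary statement of this kind, which we prove in the form we need. The proof combines the "chips" of Cygan et al. (2019), the cut clustering of Flake, Tarjan, and Tsioutsiouliklis (2004), and the boundary-balancing recursion of Robertson and Seymour (1995). Keeping one value per ordering of a separator is standard in isomorphism testing (Lokshtanov et al. 2017).

**Our Position in the Literature.** The new ingredients are the use of ordered separators as elements of the $k$-FWL domain, the proof that this loses nothing at any depth, and the comparison of its cost with arbitrary decompositions.

## 4 Method

Port-Sparsify first computes a *plan* from the topology, and then runs a $k$-FWL network on each piece of the plan. This section gives the statements with short sketches. Complete proofs are in Appendix A.

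### 4.1 Separator-Guided Sparsification Principle

The first two lemmas show what the earlier schemes lose. DA-2-FWL applies (1) with $k=2$, keeps only the pairs and triples that lie in a common triconnected part, and outputs the multiset of pair states.

**Lemma 1 (Pair States Do Not Suffice across Separation Pairs).** *Subdivide every edge of the $4\times4$ rook's graph and of the Shrikhande graph once. Dense 2-FWL distinguishes the resulting graphs with two layers. DA-2-FWL does not distinguish them with any number of layers.*

*Proof sketch.* Walks between two subdividing nodes reveal a 4-clique of the original graph. The retained triples see only the parameters of strong regularity. ∎

**Lemma 2 (Co-Sparsify Does Not Preserve Depth).** *For odd $n$, there are two $n$-node paths, each with one marked node, that dense 2-FWL distinguishes with $\lceil\log_2 n\rceil$ layers. Co-Sparsify without structural encodings needs $\Omega(n)$ layers to distinguish them.*

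*Proof sketch.* On a tree, a Co-Sparsify layer is no stronger than a round of 1-WL with a global histogram. ∎

The next lemma locates the sets on which we will compute densely.

**Lemma 3 (Canonical Location of Solid Sets).** *For every $r\ge1$ there is $a$ such that every connected graph has a canonical, efficiently computable rooted tree decomposition of adhesion at most $a$ in which each bag is $(a,r)$-solid or has a torso of treewidth at most $a$.*

*Proof sketch.* If a large solid set is central, a canonical core of it becomes a bag. Otherwise all large solid sets can be cut off by non-crossing small separators, and the remainder has bounded treewidth. We then recurse. ∎

### 4.2 Plan Construction

A *side* is a nonempty connected set $C\subseteq V(G)$, and $N(C)$ is its *boundary*. A *rule* is a pair $(C,X)$ with $\emptyset\ne X\subseteq C$. Its *children* are the components of $G[C\setminus X]$. The boundary of each child meets $X$ and lies in $X\cup N(C)$.

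A *bundle* of the rule is the union of all children with one and the same boundary. The *weight* $\omega(C,X)$ is $|X|$ plus the number of bundles. The *torso* of the rule is $G[X]$ with $N(D)\cap X$ made a clique for each child $D$. It is connected.

A *plan* is a set of rules in which every component of $G$, and every child of a rule, is the side of some rule. It is *simple* if each of these sides has exactly one rule and there are no other rules. The rules of a simple plan form a forest, and their sets $X$ partition $V(G)$.

Let $H$ be a graph containing the torso of $(C,X)$, and take a rooted tree decomposition of $H$. To *refine* $(C,X)$ by it, replace the rule as follows, starting from the side $C$. For a side $C'$ that meets $X$, let $B(C')$ be the topmost bag meeting $C'\cap X$. Create the rule $(C',\,C'\cap X\cap B(C'))$, and continue with those of its children that meet $X$.

**Lemma 4 (Refinement).** *Refinement is well defined and has the following properties.*

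1. *The new sets partition $X$. The children that miss $X$ are exactly the children of $(C,X)$.*
2. *Each new boundary $N(C')$ lies in the union of $N(C)$ and the adhesion set between $B(C')$ and its parent.*
3. *The torso of the new rule for $C'$ is a subgraph of the torso of $B(C')$.*

*Proof sketch.* The set $C'\cap X$ is connected in $H$, so the bags meeting it form a subtree. ∎

Fix $s\ge1$. We build the plan $\Pi_s(G)$ in three steps.

**Step 1.** Start with the rules $(C,C)$ for the components of $G$. Refine by the block decomposition, and then by the SPQR tree of each block with at least three nodes. Boundaries now have at most three nodes, and each set $X$ lies in a triconnected part.

**Step 2.** Refine each rule by the decomposition of its torso from Lemma 3, with $r=3s$. Call a resulting rule *thin* if its torso has treewidth at most the constant $a$ of that lemma. The other rules are final.

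**Step 3.** Refine each thin rule, with torso $H$, by the decomposition of $H^+$ from Fact C(1). By Lemma 4(3), each resulting rule has its torso inside $H^+[A]$, where $A$ is its bag. Refine it by Fact C(2), separately for every admissible node $v$, and keep all the rules obtained.

The plan is simple until the end of Step 2. Step 3 uses all choices of $v$ in order to stay canonical. The following lemma bounds the cost of the rules that are not thin.

**Lemma 5 (Solid Rules Compete with Every Decomposition).** *Take a simple plan whose boundaries have at most $a$ nodes. Let $I$ be the set of its rules $(C,X)$ for which $X$ is $(a,s)$-solid in $G$. For every $p\ge1$ and every tree decomposition of $G$ of adhesion at most $s$,*
$$\sum_{(C,X)\in I}\omega(C,X)^p=O\Big(n+\sum_{\text{bags }B}\omega(B)^p\Big),$$
*where the constant depends only on $a$, $s$ and $p$.*

*Proof sketch.* Each large solid set points to one bag $B$. The rules of large weight that point to $B$ have total weight $O(\omega(B))$. ∎

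### 4.3 Message Passing Scheme and Readout

Let $\sigma$ be an ordering of $N(C)$. We write $G[C,\sigma]$ for the structure induced on $C$, in which the label of each node $u$ also lists the labels of the pairs $(u,\sigma_1),(u,\sigma_2),\dots$. We use the same notation for bundles.

The model computes a value $z(C,\sigma)$ for each side of the plan and each ordering of its boundary, in order of increasing $|C|$. For a rule $(C,X)$, the *piece* $P(C,X,\sigma)$ is a structure with two marked kinds of elements.

- **Nodes.** These are the nodes of $X$, with all labels as in $G[C,\sigma]$.
- **Ports.** There is one port for every ordering $\pi$ of the boundary of every bundle. Its label consists of the length of $\pi$, the position of each $\sigma_j$ in $\pi$ (zero if absent), and
$$\mathrm{AGG}\{\!\{z(D,\pi)\mid D\text{ is a child in that bundle}\}\!\}.$$

A pair consisting of a node $x$ and a port $\pi$ is labelled by the position of $x$ in $\pi$ (zero if absent). A pair of ports is labelled by whether they belong to the same bundle.

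We run the ordinary update (1) on each piece for $L$ layers, with shared parameters, and set
$$z(C,\sigma)=\mathrm{AGG}\{\!\{W_L(P(C,X,\sigma))\mid (C,X)\text{ is a rule}\}\!\}.$$
The graph-level output is
$$z_G=\mathrm{AGG}\{\!\{z(C,\emptyset)\mid C\text{ is a component of }G\}\!\}.$$
The *cost per layer* is the cost of one layer summed over all pieces. Each piece is evaluated once, so the total work is $O(L+1)$ times this cost.

### 4.4 Expressive Power Study

**Lemma 6 (Ports Lose Nothing).** *Take any plans for $G$ and $G'$, any $k\ge2$ and $L\ge0$, and injective maps. If $z(C,\sigma)=z(C',\sigma')$, then $W_L(G[C,\sigma])=W_L(G'[C',\sigma'])$.*

*Proof sketch.* In the bijective game, a pebble inside a bundle is represented in the piece by one pebble on a port. A perfect matching turns a bijection of ports into a bijection of bundles. The strategies on the piece and on the bundles then combine without extra pebbles or rounds. ∎

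**Theorem 7.** *Fix $k\ge2$ and $s\ge1$. The plan $\Pi_s(G)$ depends only on $s$ and the topology of $G$, and can be computed in time $f(s)\,n^{O(1)}$. Port-Sparsify on this plan has the following properties.*

1. ***Invariance.** For all parameter values, isomorphic graphs receive equal outputs.*
2. ***Expressivity.** With injective maps, for every $L\ge0$ and all graphs $G,G'$,*
$$z_G=z_{G'}\ \Longrightarrow\ W_L(G)=W_L(G').$$
*In particular, it detects every substructure that a dense $L$-layer $k$-FWL GNN detects.*
3. ***Cost.** For every tree decomposition of $G$ of adhesion at most $s$, the numbers of interactions and of states per layer are respectively*
$$O\Big(\sum_R|R|^2+\sum_B\omega(B)^{k+1}\Big)\quad\text{and}\quad O\Big(\sum_R|R|^2+\sum_B\omega(B)^{k}\Big).$$
*Here $R$ ranges over the triconnected parts and $B$ over the bags. All aggregation between pieces takes $O(\sum_R|R|^2)$ further operations. The constants depend only on $k$ and $s$.*

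*Proof sketch.* The plan is canonical, and Lemma 6 gives expressivity. A thin rule $(C,X)$ produces at most $|X|^2$ rules of bounded weight. Lemma 5 covers the remaining rules. ∎

By part 2, the dense output is a function of $z_G$. With that function as its final readout, the sparse model is exactly as expressive as the dense one. The random-walk encodings used by Chen et al. (2025) are also covered. Walk probabilities up to length $K$ are determined by $K$ dense layers, so $L+K$ layers per piece suffice.

### 4.5 Computational Efficiency

A block $B$ has $\omega(B)\le2|B|+1$, and its triconnected parts have total size at most $3|B|$. For $k=2$, our cost is therefore within a constant factor of that of Co-Sparsify, or below it, on every graph. In a planar graph, each triconnected part has $\omega(R)=O(|R|)$. For $s\ge2$, we then also meet the $O(\sum_R|R|^3)$ cost of DA-2-FWL.

Now suppose that some decomposition of adhesion at most $s$ has all weights at most $w$. After contracting bags into neighbours that contain them, it has at most $n$ bags, of total size $O(n)$. A bag of degree $d$ has at most $2^sd$ bundles, so the total weight is $O(n)$. The cost per layer is thus
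$$O(n^2+n\,w^k).$$

For example, chain $\Theta(\sqrt n)$ arbitrary 3-connected graphs on $\Theta(\sqrt n)$ nodes, so that consecutive ones share three nodes. The result is 3-connected and can have treewidth $\Theta(\sqrt n)$.

| Scheme | Order | Separator size | Guarantee | Cost on the chain ($k=2$) |
|---|---|---|---|---|
| Co-Sparsify | 2 | 1 | 2-FWL, depth not preserved | $\Theta(n^3)$ |
| DA-2-FWL | 2 | 2 | loses distinctions (Lemma 1) | $\Theta(n^3)$ |
| Port-Sparsify | any $k$ | any fixed $s$ | at least $k$-FWL, for each $L$ | $O(n^2)$ |

## 5 Limitations, Future Work, and Conclusions

**Limitations.** The results concern graph-level outputs of idealized injective networks, and we report no experiments. We do not claim the converse of Theorem 7(2): with an injective readout, ports may reveal more than $k$-FWL does. The constants grow very quickly with $s$. Preprocessing is done once per topology, but may cost more than a dense forward pass. Pieces are evaluated children first, so the parallel time grows with the height of the plan. Highly connected graphs gain nothing.

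**Future Work.** Step 1 alone uses standard decompositions and boundaries of at most three nodes. By Lemma 6 it is already lossless, which makes it a natural first target for implementation. We have not optimized the additive quadratic term or the dependence on $s$.

**Conclusions.** Sharing pair states across separators loses information as soon as the separators have two nodes. Ports repair this at every order and every fixed separator size. The resulting invariant model retains all distinctions of dense $k$-FWL, at a cost governed by the best decomposition of the input.

## References

- Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.
- Bourneuf, R.; Carmesin, J.; Kurkofka, J.; and Planken, T. 2026. An approximate cactus-decomposition for vertex-connectivity. arXiv:2611.01772.
- Carmesin, J.; Diestel, R.; Hamann, M.; and Hundertmark, F. 2016. Canonical tree-decompositions of finite graphs I. *J. Combin. Theory B* 116.
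- Chen, J.; Liu, Y.; and Lu, S. 2009. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica* 55.
- Chen, R.; Mo, F.; Ip, P. L.; Zhang, S.; Wu, D.; Li, Y.; and U, L. H. 2025. Connectivity-guided sparsification of 2-FWL GNNs: Preserving full expressivity with improved efficiency. arXiv:2511.12838.
- Chen, R.; Lu, L.; Pan, X.; Mo, F.; Li, Y.; Ip, P. L.; Wu, D.; and U, L. H. 2026. Decomposition-adaptive 2-FWL: Efficient graph representation learning via cut vertices and separation pairs. arXiv:2612.15180.
- Cygan, M.; Lokshtanov, D.; Pilipczuk, M.; Pilipczuk, M.; and Saurabh, S. 2019. Minimum bisection is fixed-parameter tractable. *SIAM J. Comput.* 48.
- Cygan, M.; Komosa, P.; Lokshtanov, D.; Pilipczuk, M.; Pilipczuk, M.; Saurabh, S.; and Wahlström, M. 2021. Randomized contractions meet lean decompositions. *ACM Trans. Algorithms* 17. arXiv:1810.06864.
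- Dimitrov, R.; Zhao, Z.; Abboud, R.; and Ceylan, İ. İ. 2023. PlanE: Representation learning over planar graphs. *NeurIPS*.
- Feferman, S.; and Vaught, R. 1959. The first order properties of products of algebraic systems. *Fund. Math.* 47.
- Flake, G. W.; Tarjan, R. E.; and Tsioutsiouliklis, K. 2004. Graph clustering and minimum cut trees. *Internet Math.* 1.
- Grohe, M.; and Marx, D. 2015. Structure theorem and isomorphism test for graphs with excluded topological subgraphs. *SIAM J. Comput.* 44.
- Grohe, M.; Neuen, D.; Schweitzer, P.; and Wiebking, D. 2018. An improved isomorphism test for bounded-tree-width graphs. arXiv:1803.06858.
- Hella, L. 1996. Logical hierarchies in PTIME. *Inf. Comput.* 129.
- Hopcroft, J.; and Tarjan, R. 1973. Dividing a graph into triconnected components. *SIAM J. Comput.* 2.
- Kiefer, S.; and Neuen, D. 2019. The power of the Weisfeiler–Leman algorithm to decompose graphs. arXiv:1908.05268.
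- Kiefer, S.; Ponomarenko, I.; and Schweitzer, P. 2017. The Weisfeiler–Leman dimension of planar graphs is at most 3. arXiv:1708.07354.
- Lokshtanov, D.; Pilipczuk, M.; Pilipczuk, M.; and Saurabh, S. 2017. Fixed-parameter tractable canonization and isomorphism test for graphs of bounded treewidth. *SIAM J. Comput.* 46.
- Lokshtanov, D.; Pilipczuk, M.; Pilipczuk, M.; and Saurabh, S. 2022. Fixed-parameter tractability of Graph Isomorphism in graphs with an excluded minor. arXiv:2210.14638.
- Maron, H.; Ben-Hamu, H.; Serviansky, H.; and Lipman, Y. 2019. Provably powerful graph networks. *NeurIPS*.
- Marx, D. 2006. Parameterized graph separation problems. *Theor. Comput. Sci.* 351.
- Morris, C.; Rattan, G.; and Mutzel, P. 2020. Weisfeiler and Leman go sparse. *NeurIPS*.
- Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman go neural. *AAAI*.
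- Robertson, N.; and Seymour, P. D. 1995. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory B* 63.
- Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? *ICLR*.
- Yang, F. 2026. On the expressive power of implicit line-graph higher-order Weisfeiler–Leman. arXiv:2609.16412.

## Appendix A: Proofs of Lemmas and Theorems

### Detailed Proof of Lemma 1

Let $\Gamma$ be either original graph. Both are 3-connected and strongly regular with parameters $(16,6,2,2)$. Only the rook's graph contains a 4-clique.

After two dense layers, the state of a pair determines the degrees of its entries and the numbers of walks of lengths two and four between them. Two nodes of degree two with no common neighbour subdivide disjoint edges $uv$ and $xy$ of $\Gamma$. The walks of length four between them correspond to the edges of $\Gamma$ between $\{u,v\}$ and $\{x,y\}$. There are four such walks exactly when $\{u,v,x,y\}$ is a clique. So the dense outputs differ.

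The triconnected parts of the subdivided graph are $V(\Gamma)$ and the 48 sets $\{u,e,v\}$, where $e$ subdivides $uv$. The retained pairs fall into six classes, with the following retained nodes $t$.

| Class | Retained $t$ |
|---|---|
| $(u,u)$ with $u\in V(\Gamma)$ | $V(\Gamma)$ and the six subdividing nodes next to $u$ |
| $(u,v)$ adjacent in $\Gamma$ | $V(\Gamma)$ and the node subdividing $uv$ |
| $(u,v)$ distinct and non-adjacent in $\Gamma$ | $V(\Gamma)$ |
| each of $(u,e)$, $(e,u)$, $(e,e)$, where $e$ subdivides $uv$ | $u$, $e$, $v$ |

The initial state of a pair depends only on its class. For a pair $(x,y)$, consider the multiset, over retained $t$, of the classes of $(x,t)$ and $(t,y)$. By the table and strong regularity, it depends only on the class of $(x,y)$ and is the same in both graphs. By induction, every state is the same function of the class in both graphs. The class sizes agree too, so the outputs agree. ∎

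### Detailed Proof of Lemma 2

Let $n=2m+1$. Mark the middle node of one path, and a neighbour of the middle node in the other. After $\lceil\log_2n\rceil$ dense layers, pair states determine distances. The marked nodes have eccentricities $m$ and $m+1$, so the outputs differ.

On a tree, Co-Sparsify updates $(u,v)$, for $u\ne v$, from $(u,u)$, $(u,v)$ and $(v,v)$. It updates $(v,v)$ from the pairs $(v,u),(u,v)$ over all $u$. By induction, the state of $(u,v)$ after $\ell$ layers is determined by its atomic type, the $\ell$-round 1-WL colours of $u$ and $v$, and the histogram of these colours. Hence the output is determined by the histogram after $\ell+1$ rounds.

If $2(\ell+2)<m-1$, no node is within distance $\ell+2$ of both the mark and an end of the path. The two histograms then coincide. ∎

### Detailed Proof of Lemma 3

If $Y$ is $(q,r)$-solid in a graph $F$ and $|Y|>2q$, then the component in the definition is unique. We denote it by $K_Y(Z)$. Every subset of $Y$ with more than $2q$ nodes defines the same map $K_Y$. We start with four properties of solid sets.

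**(S1)** *The bags in Fact A are $(2r,r)$-solid.*

Let $|B|>r$ and $|Z|\le r$. Starting from $Z$, add the components of $F-Z$ one at a time. Stop at the first component $K$ that brings the number of nodes of $B$ above $r$. At most $r$ nodes of $B$ were collected before $K$. By unbreakability, at most $r$ remain after it.

**(S2)** *Let $X\subseteq V(F)$. Take disjoint connected sets outside $X$, each with at most $b$ neighbours in $X$, where $b\ge1$. Form $H$ from $F[X]$ by making each of these neighbourhoods a clique. Then a set that is $(q,br)$-solid in $H$ is $(q,r)$-solid in $F$.*

Given $Z$ with $|Z|\le r$, let $Z'$ consist of $Z\cap X$ and the neighbours in $X$ of the chosen sets that meet $Z$. Then $|Z'|\le br$. Each edge of $H-Z'$ is an edge of $F-Z$ or can be routed through a chosen set that misses $Z$. So each component of $H-Z'$ lies in a component of $F-Z$.

**(S3)** *Let $Y$ be $(q,r)$-solid with $|Y|>2q$. Every tree decomposition of adhesion at most $r$ has a bag $B$ each of whose bundles has at most $r$ neighbours and contains at most $q$ nodes of $Y$.*

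Direct each tree edge, with adhesion set $Z$, towards the side containing $K_Y(Z)$. Let $B$ be a sink. A component $K$ of $F-B$ lies beyond one tree edge at $B$, say with adhesion set $Z$. Then $N(K)\subseteq Z$, and $K$ misses $K_Y(Z)$, so $|K\cap Y|\le q$. A bundle with neighbourhood $Z_0$ therefore consists of components of $F-Z_0$ other than $K_Y(Z_0)$. Together these contain at most $q$ nodes of $Y$.

For the last property, let $Y$ be as in (S3). An *$r$-chip* is a nonempty connected set $D$ with $|N(D)|\le r$ and $D\ne K_Y(N(D))$. The last condition is equivalent to $|D\cap Y|\le q$. Let $\mathrm{core}_r(Y)$ consist of the nodes lying in no chip, together with the neighbourhoods of all inclusion-maximal chips. It depends only on the values $K_Y(Z)$ for $|Z|\le r$. Put $\gamma(q,r)=r+r^2\,4^r\,2^{2q+1}$.

**(S4)** *The core can be computed efficiently. For $|Z|\le r$, at most $\gamma(q,r)$ of its nodes lie outside $K_Y(Z)$. Each component of $F-\mathrm{core}_r(Y)$ lies in a chip and has at most $\gamma(q,r)$ neighbours.*

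We may assume $|Y|=2q+1$. A maximal chip $D$ containing $v$ is one of the maximal sets of Fact B for $T=Y\setminus D$. So each node lies in at most $4^r2^{2q+1}$ maximal chips, and these can be listed efficiently.

Let $x$ be a core node outside $Z\cup K_Y(Z)$. Its component $K$ in $F-Z$ is a chip, so $x\in N(D)$ for some maximal chip $D$. If $D\subseteq K$, then $D=K$ by maximality, contradicting $x\notin D$. Since $D\cup\{x\}$ is connected, it follows that $D$ meets $N(K)\subseteq Z$. At most $r\,4^r2^{2q+1}$ maximal chips meet $Z$, and each has at most $r$ neighbours. This proves the second assertion.

A component $E$ of $F-\mathrm{core}_r(Y)$ meets a maximal chip $D$. As $N(D)$ lies in the core, $E\subseteq D$. So $N(E)$ consists of core nodes outside $K_Y(N(D))$, which proves the third assertion.

**Balanced separator claim.** *For every $r$ there is $\eta$ with the following property. Let $\emptyset\ne M\subseteq V(F)$ and $\mu(U)=|U\cap M|/|M|$. One can efficiently compute a set $X$, canonical for $(F,M)$, such that:*

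- *each component $E$ of $F-X$ has $\mu(E)\le3/4$ and $|N(E)|\le\eta$;*
- *$X$ is $(\eta,r)$-solid, or $F[X]$ with all sets $N(E)$ made cliques has treewidth at most $\eta$.*

*Anchors.* Put
$$p=6r,\quad q=36r^2,\quad \gamma=\gamma(q,p),\quad h=\gamma+2q+\gamma\,(p+2^{2q+p}),\quad \eta=h+q2^h.$$
An *anchor* is a $(q,p)$-solid set $Y$ with $|Y|>2q$ and $|\mathrm{core}_p(Y)|>h$.

Every $(q,p)$-solid set $Y$ with $|Y|>\eta$ is an anchor. Indeed, write $Q=\mathrm{core}_p(Y)$. Each node outside $Q$ lies in a maximal chip, whose neighbourhood is a subset of $Q$. Chips with the same neighbourhood together contain at most $q$ nodes of $Y$. So $|Y|\le|Q|+q2^{|Q|}$, which forces $|Q|>h$.

The maps $K_Y$ of all anchors can be listed efficiently. Compute the decomposition of Fact A with parameter $p$. Its bags are $(q,p)$-solid by (S1). For an anchor $Y$, the core $Q$ is $(\gamma,p)$-solid by (S4). Apply (S3) to $Q$ to obtain a bag $B$.

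Suppose that $K=K_Y(Z)$ has $|K\cap B|\le2q$ for some $Z$ with $|Z|\le p$. At most $p$ components of $F-B$ meet $Z$. Any other component that meets $K$ lies in $K$, and its neighbourhood is a subset of $B\cap(K\cup Z)$. These components form at most $2^{2q+p}$ bundles. Counting the nodes of $Q$ outside $K$, in $K\cap B$ and in $K\setminus B$ gives $|Q|\le h$, a contradiction.

Hence $|B|>2q$ and $K_B=K_Y$. It therefore suffices to test which bags are anchors. The resulting set of maps does not depend on the decomposition used.

*Clusters.* Define
$$g(U)=|N(U)|+4r\,\mu(U).$$
This function is submodular, since $|N(U)|=|N[U]|-|U|$. It also satisfies
$$g(U\setminus N[U'])+g(U'\setminus N[U])\le g(U)+g(U').\tag{2}$$
To see this, use $N(U\setminus N[U'])\subseteq(N(U)\setminus U')\cup(N(U')\cap U)$ and the symmetric inclusion.

Call $U$ *feasible* for an anchor $Y$ if $|Y\setminus U|\le q$. Let $\mathrm{val}(Y)$ be the minimum of $g$ over feasible sets. A *cluster* of $Y$ is an inclusion-minimal minimizer.

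Since $g(V(F))=4r$, minimizers have at most $p$ neighbours. For such sets, feasibility means $U\supseteq K_Y(N(U))$. So the value and the clusters depend only on $K_Y$. To compute them, shrink $Y$ to $2q+1$ nodes. Then find, by submodular minimization, the smallest minimizer of $g$ over the supersets of each $(q+1)$-subset of $Y$, and compare the results.

**Case 1: some anchor $Y$ has $\mathrm{val}(Y)>3r$.** For $|Z|\le r$, the set $K_Y(Z)$ is feasible, so $r+4r\mu(K_Y(Z))>3r$. Thus $K_Y(Z)$ is the unique component of $F-Z$ of measure above $1/2$. Consequently $X=\mathrm{core}_r(Y)$ does not depend on the choice of $Y$, and every $r$-chip has measure below $1/2$. By (S4), $X$ is $(\eta,r)$-solid and has the required components.

**Case 2: all anchors have value at most $3r$.** Each cluster $U$ now has $|N(U)|\le3r$ and $\mu(U)\le3/4$. It is connected, because its feasible subset $K_Y(N(U))$ has no larger value of $g$.

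We show that clusters $U,U'$ of anchors $Y,Y'$ are either nested, or disjoint and non-adjacent. Let $Z=N(U)\cup N(U')$, so $|Z|\le p$. The connected set $K=K_Y(Z)$ meets $U$ and avoids $N(U)$, so $K\subseteq U$. Likewise $K'=K_{Y'}(Z)\subseteq U'$.

- Suppose $K\subseteq U'$. Then $U\cap U'$ is feasible for $Y$, and $U\cup U'$ is feasible for $Y'$. Submodularity gives $g(U\cap U')\le g(U)$, so $U\subseteq U'$ by minimality. The case $K'\subseteq U$ is symmetric.
- Otherwise $K\subseteq U\setminus N[U']$ and $K'\subseteq U'\setminus N[U]$. These two sets are feasible for $Y$ and $Y'$ respectively, so by (2) both are minimizers. Minimality gives $U\cap N[U']=\emptyset$.

Let $X$ be the set of nodes in no cluster. It is canonical, and the components of $F-X$ are the maximal clusters. Let $H$ be $F[X]$ with their neighbourhoods made cliques.

Suppose $H$ has treewidth above $\eta$. Apply Fact A to $H$ with parameter $18r^2$. Some bag $Y\subseteq X$ has more than $\eta$ nodes. By (S1) and (S2), it is $(q,p)$-solid in $F$, and hence an anchor. A cluster of $Y$ contains all but $q$ nodes of $Y$ and yet misses $X$. This contradiction proves the claim.

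**The decomposition.** We build a simple plan for the given connected graph, keeping all boundaries of size at most $5\eta$. Let $C$ be a side and $S=N(C)$. Apply the claim to the graph $F$ induced on $C\cup S$, with $M=C$ if $|S|\le4\eta$, and with $M=S$ otherwise. Call the resulting set $\hat X$, and use the rule $(C,\hat X\cap C)$.

A component $D$ of the graph induced on $C\setminus\hat X$ lies in a component $E$ of $F-\hat X$, and
$$N(D)\subseteq(S\cap E)\cup N_F(E).$$
If $M=C$, then $|N(D)|\le5\eta$ and $|D|\le\frac34|C|$. If $M=S$, then $|N(D)|\le\frac34|S|+\eta<|S|$. In both cases the boundary bound persists and $D\ne C$. In particular $\hat X\cap C\ne\emptyset$.

The sets $S\cup(\hat X\cap C)$, arranged as the rules are, form a canonical rooted tree decomposition. Its adhesion sets are the boundaries. If $\hat X$ is solid, the bag is $(6\eta,r)$-solid. Otherwise, deleting $S$ from the torso of the bag leaves a subgraph of the graph of treewidth at most $\eta$ in the claim. So $a=6\eta$ works. The claim is applied at most $n$ times, so the construction is efficient. ∎

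### Detailed Proof of Lemma 4

Call the children of $(C,X)$ *old*. Only nodes of $X$ are ever removed, so each old child is contained in or disjoint from each new side.

Let $C'$ meet $X$. In a path of $G[C']$ between nodes of $X$, each passage through an old child can be replaced by a torso edge. So $C'\cap X$ is connected in $H$, the bags meeting it form a subtree, and $B(C')$ is well defined. If a child $C''$ of the new rule meets $X$, then $B(C'')$ lies strictly below $B(C')$.

The process continues until all of $X$ has been removed. A resulting side that misses $X$ is a connected union of old children, hence a single one. This proves (1).

For (2), let $y\in N(C')\setminus N(C)$. It was removed by an ancestor rule, so it lies in a bag strictly above $B(C')$. It is adjacent in $G$ to $C'\cap X$ or to an old child inside $C'$. Such a child has a neighbour in $C'\cap X$. In either case $y$ is adjacent in $H$ to $C'\cap X$, so it also lies in a bag at or below $B(C')$. It therefore belongs to the adhesion set between $B(C')$ and its parent.

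For (3), take two nodes removed by the rule for $C'$ that are adjacent to a common child $C''$. If $C''$ is old, they are adjacent in $H$. Otherwise (2) puts both in $B(C'')$. As they also lie in $B(C')$, they lie in the first adhesion set on the path from $B(C')$ to $B(C'')$. ∎

### Detailed Proof of Lemma 5

Write the rules of $I$ as $(C_i,X_i)$, with weights $\omega_i$. There are at most $n$ of them, and the sets $X_i$ are disjoint. If $|X_i|\le2a$, then $\omega_i\le2a+2^{3a}$, so these rules contribute $O(n)$. Assign each remaining rule to a bag by applying (S3) to $X_i$.

Fix a bag $B$ with $d$ bundles, and any set $J$ of rules assigned to it. We prove that
$$\sum_{i\in J}\omega_i\le c\,(\omega(B)+|J|)\tag{3}$$
for a constant $c=c(a,s)$. Each bundle of $B$ has at most $s$ neighbours and contains at most $a$ nodes of each $X_i$ with $i\in J$. Let $e_i$ be the number of bundles of $B$ that have a neighbour in $X_i$. Then $\sum_{i\in J}e_i\le sd$.

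**Counting nodes.** Let $x\in X_i\setminus B$, and let $K$ be its component in $G-B$.

- *Case 1: $K\not\subseteq C_i$.* Then $K$ meets $N(C_i)$. For each $i$ there are at most $a$ such components, and so at most $a^2$ such nodes.
- *Case 2: $N(K)$ meets $X_i$.* There are at most $ae_i$ such nodes.
- *Case 3: neither holds.* Since $|K\cap X_i|\le a<|X_i|$, we have $K\subsetneq C_i$. So $K$ has a neighbour $u\in(B\cap C_i)\setminus X_i$. Let $C_u$ be the side of the rule that removes $u$. That rule is a proper descendant of rule $i$, so $x\notin C_u$. As $K\cup\{u\}$ is connected, $K$ meets $N(C_u)$. Over all $u\in B$, at most $a|B|$ components arise in this way. Each arises for only one $i$: the sides containing $K$ form a chain, and only the last of their rules can remove a node of $K$. This case accounts for at most $a^2|B|$ nodes in total.

Adding the nodes in $B$, we obtain
$$\sum_{i\in J}|X_i|\le(1+a^2)|B|+asd+a^2|J|.$$

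**Counting boundaries.** The sides that meet $B$ form a subforest of the plan with at most $|B|$ leaves. Hence the rules of $J$ have at most $|B|+|J|$ children that meet $B$.

Any other child $D$ of rule $i$ lies in a bundle $U$ of $B$. Its boundary is a subset of $N(C_i)\cup(X_i\cap N[U])$, which has at most $2a+s$ nodes. Moreover $N[U]$ meets $X_i$, because $N(D)$ does. At most $|X_i|+e_i$ bundles have this property. So these children have at most $2^{2a+s}(|X_i|+e_i)$ distinct boundaries. Summing over $J$ proves (3).

**Conclusion.** Let $J$ consist of the rules assigned to $B$ with $\omega_i>2c$. Then $c|J|\le\frac12\sum_J\omega_i$, and (3) gives $\sum_J\omega_i\le2c\,\omega(B)$. Hence $\sum_J\omega_i^p\le(2c\,\omega(B))^p$. The rules of weight at most $2c$ contribute $O(n)$ altogether. ∎

### Detailed Proof of Lemma 6

**The bijective game.** Let $\bar u,\bar u'$ be tuples of the same length, at most $k$, in structures $A,A'$. Write $\bar u\equiv_0\bar u'$ if their atomic types agree. Write $\bar u\equiv_{\ell+1}\bar u'$ if there is a bijection $f:A\to A'$, called a *witness*, such that for every $t\in A$:

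- $\bar ut$ and $\bar u'f(t)$ have the same atomic type;
- all their corresponding subtuples of length at most $k$ are related by $\equiv_\ell$.

These relations are preserved under reordering both tuples alike, passing to corresponding subtuples, and decreasing $\ell$. We write $A\equiv_\ell A'$ when the empty tuples are related. Put $\rho=L+k$. Then
$$W_L(A)=W_L(A')\iff A\equiv_\rho A'.\tag{4}$$

Indeed, for a $k$-tuple $\bar u$, the subtuples of length $k$ of $\bar ut$ are, up to order, $\bar u$ and the tuples $\bar u[t/i]$. As $k\ge2$, their atomic types determine that of $\bar ut$. By induction on $\ell$, two $k$-tuples have equal states $h^{(\ell)}$ exactly when they are related by $\equiv_\ell$. For shorter tuples, $\bar u\equiv_{\ell+1}\bar u'$ says that $\bar ut\equiv_\ell\bar u'f(t)$ for some bijection $f$ and all $t$. This is one step of the readout, and $k$ such steps give (4).

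The relation $\equiv_\ell$ is also preserved by disjoint unions of structures, with label $\bot$ between the summands. To see this, fix the pairing of the summands, and at each step take the union of the witnesses for the subtuples in each summand.

**Setup.** We use induction on $|C|$. Since $z(C,\sigma)=z(C',\sigma')$, there are rules $(C,X)$ and $(C',X')$ whose pieces satisfy $P\equiv_\rho P'$. Let $U_\pi$ denote the bundle of a port $\pi$.

If ports $\pi\in P$ and $\pi'\in P'$ have equal labels, the children in their bundles can be paired so that their values $z$ agree. The induction hypothesis and the remark on disjoint unions give
$$G[U_\pi,\pi]\equiv_\rho G'[U_{\pi'},\pi'].\tag{5}$$

A *shadow* of a tuple $\bar u$ in $C$ is a tuple $\bar a$ in $P$ obtained as follows. Keep the entries in $X$, and replace every other entry by a port of its bundle, using the same port for all entries in one bundle. Shadows in $P'$ are defined alike.

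Call tuples $\bar u,\bar u'$ of equal length at most $k$ *$\ell$-good* if they have shadows $\bar a,\bar a'$ such that:

- **(G1)** $\bar a\equiv_\ell\bar a'$;
- **(G2)** whenever $a_i=\pi$ and $a'_i=\pi'$ are ports, the subtuples of $\bar u,\bar u'$ at the indices $\{j:a_j=\pi\}$ are related by $\equiv_\ell$ in $G[U_\pi,\pi]$ and $G'[U_{\pi'},\pi']$.

By (G1), ports occur at the same indices of $\bar a$ and $\bar a'$, with equal labels and the same equalities among them. The empty tuples are $\rho$-good. By (4), it suffices to show for $\ell\le\rho$ that $\ell$-good tuples are related by $\equiv_\ell$ in $G[C,\sigma]$ and $G'[C',\sigma']$. We use induction on $\ell$.

**Atomic types.** Suppose that tuples of any length satisfy (G1) and (G2) with equality of atomic types in place of $\equiv_\ell$. We check that their own atomic types agree.

- Entries in $X$, and pairs of them, have the same labels as in $P$.
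- Pairs of entries within one bundle are covered by (G2).
- Entries in different bundles are distinct and non-adjacent in both graphs.
- A node $x\in X$ can be adjacent to $u\in U_\pi$ only if it occurs in $\pi$. The piece records its position, and the label of $u$ in $G[U_\pi,\pi]$ then gives the label of $(u,x)$.
- The label of $\pi$ records the position of each $\sigma_j$. So the label of $u$ in $G[U_\pi,\pi]$ also determines its label in $G[C,\sigma]$.

In particular, this settles $\ell=0$.

**Matching the bundles.** Let $\bar u,\bar u'$ be $(\ell+1)$-good with $\ell<\rho$, and let $f:P\to P'$ be a witness for (G1). Call a bundle *occupied* if it contains an entry of the tuple.

The map $f$ preserves labels and satisfies $f(a_i)=a_i'$. A port belongs to an occupied bundle exactly when its image does, since pairs of ports record whether they share a bundle. Pair the occupied bundles by $U_{a_i}\mapsto U_{a'_i}$, and *designate* the port $a_i$ of $U_{a_i}$.

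For the unoccupied bundles, form a bipartite multigraph with one edge from $U_\pi$ to $U_{f(\pi)}$ for each of their ports $\pi$. A bundle with $j$ boundary nodes has degree $j!$. Since labels record lengths, it is adjacent only to bundles with $j$ boundary nodes. Every component is thus regular and bipartite, and has a perfect matching by Hall's theorem. Pair the bundles by such a matching, and designate the ports that give its edges.

We now have a bijection between all bundles. Each bundle has a designated port $\pi$, and $f(\pi)$ is a port of its partner.

**The witness.** Define $g:C\to C'$ to be $f$ on $X$. On a bundle with designated port $\pi$, let $g$ be a witness for $\equiv_{\ell+1}$ between the subtuples lying in $G[U_\pi,\pi]$ and $G'[U_{f(\pi)},f(\pi)]$. It exists by (G2) if the bundle is occupied, and by (5) otherwise. Then $g$ is a bijection.

Given $t\in C$, let $b=t$ if $t\in X$. Otherwise let $b$ be the designated port of the bundle of $t$. Then $\bar ab$ and $\bar a'f(b)$ are shadows of $\bar ut$ and $\bar u'g(t)$.

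By the choice of the witnesses, the check on atomic types applies, so $\bar ut$ and $\bar u'g(t)$ have the same atomic type. Their corresponding subtuples of length at most $k$ are $\ell$-good. Indeed, (G1) holds by the choice of $f$. Condition (G2) holds in the bundle of $t$ by the choice of $g$, and in the other bundles by passing to subtuples and decreasing $\ell$. By induction these subtuples are related by $\equiv_\ell$. Hence $g$ witnesses $\bar u\equiv_{\ell+1}\bar u'$. ∎

### Detailed Proof of Theorem 7

**The plan.** Each of Steps 1–3 is canonical and ignores features. The steps are efficient by Lemma 3, Fact C and the treewidth test of Bodlaender (1996). There are five successive refinements, each by decompositions whose adhesion is bounded in terms of $s$. By Lemma 4(2), all boundaries are bounded in terms of $s$.

**Invariance.** An isomorphism maps rules to rules and boundary orderings to boundary orderings. By induction on $|C|$, it induces isomorphisms of the pieces and preserves every $z(C,\sigma)$. So it preserves $z_G$.

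**Expressivity.** Suppose $z_G=z_{G'}$. The components can then be paired so that their values agree. By Lemma 6 and (4), paired components are related by $\equiv_{L+k}$. So are their disjoint unions $G$ and $G'$, and (4) gives $W_L(G)=W_L(G')$. The assertion on substructures follows from the definition of detection.

**Cost inside pieces.** Since boundaries are bounded, a rule $(C,X)$ gives a bounded number of pieces, each with $O(\omega(C,X))$ elements. It thus costs $O(\omega(C,X)^{k+1})$ interactions and $O(\omega(C,X)^k)$ states per layer. Consider the simple plan at the end of Step 2.

Let $(C,X)$ be a rule of this plan that is not thin. By Lemmas 3 and 4(3), $X$ is $(a,3s)$-solid in the torso of the Step 1 rule from which it arose. The children of that rule have at most three neighbours. By (S2), $X$ is $(a,s)$-solid in $G$. Lemma 5, with $a+3$ in place of $a$ and with $p=k+1$ or $p=k$, bounds the total cost of these rules by $O(n+\sum_B\omega(B)^p)$.

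Now let $(C,X)$ be thin. The first refinement in Step 3 partitions $X$ into sets $X'$. Each of the resulting rules is refined for at most $|X|$ choices of $v$, each time into at most $|X'|$ rules. This gives at most $|X|^2$ rules. Each removes a bounded number of nodes and has a bounded boundary, so it has bounded weight.

The sets $X$ are disjoint, and each lies in a triconnected part. Therefore $\sum|X|^2\le\sum_R|R|^2$. Since also $n\le\sum_R|R|^2$, both bounds in part 3 follow.

**Cost between pieces.** Computing all values $z(C,\sigma)$ and $z_G$ from the outputs of the pieces takes $O(1)$ additions per rule. It remains to compute the port labels.

For each bundle of the Step 2 plan and each ordering of its boundary, sum the codes of its children once. This takes $O(n)$ additions in total, and supplies all port labels of the rules that are not thin.

Let $(C'',X'')$ be a final rule arising from a thin rule $(C,X)$. A child $D$ of $(C,X)$ is a child of $(C'',X'')$ exactly when $N(D)$ meets $X''$ and misses $C''\setminus X''$. This depends only on $N(D)$. Such children therefore occur in whole bundles, and each port can reuse at most one stored sum to account for them.

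The remaining children meet $X$. For a fixed choice of $v$ in the refinement of a rule $(C',X')$, each of them occurs once. It is either one of at most $|X'|$ new sides or a child of $(C',X')$ that meets $X$. Summed over all $(C',X')$, there are at most $|X|$ sides of each kind. With at most $|X|$ choices of $v$, they require $O(|X|^2)$ additions. The total is $O(\sum_R|R|^2)$. ∎
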